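\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Snd}{\mathcal{S}}
\newcommand{\Rcv}{\mathcal{R}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\Msg}{\mathbf{M}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Short Proof of Round Optimality for Secure Message
Transmission by Public Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender and a receiver are joined by an authentic public channel and
by $n$ wires, up to $t$ of which are held by a computationally
unbounded adversary. Shi, Jiang, Safavi-Naini and Tuhin showed that,
for $t<n\le 2t$, sending one of $N$ messages with small privacy error
$\varepsilon$ and small failure probability $\delta$ takes three
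rounds, two of which use the public channel. We derive the lower bound
from a single experiment on a ring of two senders and two receivers.
For two-round protocols, and for protocols in which a player fixed in
advance invokes the public channel, we obtain their constants. For one
invocation by a player determined during the execution, we prove
$2\varepsilon+4\delta\ge 1-1/N$ for any number of rounds; the case of
four or more rounds had been left open. Their three-round inequality
$3\varepsilon+2\delta\ge 1-3/N$ cannot be recovered: we give a
two-wire counterexample for every $N\ge 37$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ecure} message transmission (SMT) goes back to Dolev,
Dwork, Waarts and Yung \cite{DDWY93}. A sender $\Snd$ has $n$ wires to
a receiver $\Rcv$, and an adversary reads and rewrites the traffic on
up to $t$ of them. The message has to arrive intact and remain secret.
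Franklin and Wright \cite{FW00} allowed a privacy error $\varepsilon$
and a failure probability $\delta$. They proved that the wires alone do
not suffice when $n\le 2t$, while one uncorrupted wire is enough if
broadcast is available.

Garay and Ostrovsky \cite{GO08} formulated SMT \emph{by public
discussion} (SMT-PD), in which the extra resource is a channel between
$\Snd$ and $\Rcv$ that the adversary can read but not alter. Such a
channel is expensive to emulate in a sparse network, so its uses are
counted separately: an \emph{$(r,r')$-round} protocol has $r$ rounds
and uses the public channel in at most $r'$ of them. The main theorem
of Shi, Jiang, Safavi-Naini and Tuhin \cite{SJST09} is that the optimum
for $t<n\le 2t$ is $(3,2)$. This paper gives a simpler proof.

\emph{Related work:} Koshiba and Sawada \cite{KS10} showed that a
public channel usable in only one direction does not suffice. Garay,
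Givens and Ostrovsky \cite{GGO10} made the public communication
logarithmic in the message length. Wang and Safavi-Naini \cite{WS14}
proved a three-round lower bound for perfect privacy in a wiretap model
where only the sender can use the adversarial channel.

\begin{table*}
\renewcommand{\arraystretch}{1.25}
\centering
\caption{Lower bounds for $n\le 2t$ and a message space of size $N$}
\label{tbl:results}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Protocols} & \textbf{Stated in \cite{SJST09}} &
\textbf{This paper}\\
\hline
Two rounds & $\varepsilon+\delta\ge 1-1/N$ (Theorem 2) &
The same, by Theorem \ref{thm:main}(a)\\
\hline
One invocation, by $\Snd$ & $\varepsilon+\delta\ge 1-1/N$ (Theorem 3) &
The same, by Theorem \ref{thm:main}(a)\\
\hline
One invocation, by $\Rcv$ & $2\delta\ge 1-1/N$ (Theorem 3) &
The same, by Theorem \ref{thm:main}(b)\\
\hline
One invocation, adaptive, $r=3$ &
$3\varepsilon+2\delta\ge 1-3/N$ (Theorem 4)$^{*}$ &
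$2\varepsilon+4\delta\ge 1-1/N$, by Theorem \ref{thm:main}(c)\\
\hline
One invocation, adaptive, $r\ge4$ & Open &
$2\varepsilon+4\delta\ge 1-1/N$, by Theorem \ref{thm:main}(c)\\
\hline
\end{tabular}

\smallskip
$^{*}$False for the order $\Snd$--$\Rcv$--$\Snd$ (Proposition
\ref{prop:counter}) and true for the other orders (Appendix
\ref{app:orders}).
\end{table*}

\subsection{Our Results}
Let $n\le 2t$ and let $N$ be the number of messages. We work in the
model of \cite{SJST09}, where the players speak in a fixed order. The
lower bound of that paper consists of three theorems, listed in Table
\ref{tbl:results}. We replace them by Theorem \ref{thm:main}, whose
proof is one experiment and three inequalities. It contains the first
two with their exact constants.

The third concerns \emph{PD-adaptive} protocols, in which the execution
decides who invokes the public channel. We show that one invocation
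forces $2\varepsilon+4\delta\ge 1-1/N$, however many rounds there are.
Only three rounds were treated in \cite{SJST09}, and we know of no
earlier solution for more.

In this adaptive case our constants differ from the stated ones. Our
bound gives $3\varepsilon+2\delta\ge\frac12(1-1/N)$, whereas
\cite[Theorem 4]{SJST09} asserts $3\varepsilon+2\delta\ge 1-3/N$. That
assertion is false. For $n=2$ and $t=1$ we construct a PD-adaptive
$(3,1)$-round protocol with $\varepsilon=0$ and $\delta$ arbitrarily
close to $11/24$. The conclusion that $(3,2)$ is optimal stands, and it
holds whenever $t<n\le2t$, $\delta>0$ and
$2\varepsilon+4\delta<1-1/N$ (Corollary \ref{cor:opt}).

\subsection{Discussion}
The attacks behind the proof are known. Running a false sender on half
of the wires is the method of \cite{FW00}. Running a false receiver,
with coins chosen to match the first public message, is taken from
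\cite{SJST09}. That paper goes through two orders of two rounds, two
fixed invokers and four orders of three rounds. In each case it pairs
executions by a swap, compares the views, and argues that paired
executions have equal probability.

We instead wire copies of the players into a ring, in the manner of the
covering arguments of Fischer, Lynch and Merritt \cite{FLM86}. The
obstacle is the public channel, on which two copies of one player may
want to say different things. We resolve the conflict in favor of one
copy, the \emph{leader}. The two edges at the leader are then true
executions of the protocol. If a sender leads, the adversary can run
one of her two receivers. If a receiver leads, he has to agree with two
senders who hold independent messages. All events lie in one
probability space, so there are no executions to pair, and the number
and order of the rounds need no case analysis.

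\subsection{Organization}
Section \ref{sec:prelim} fixes the model. Section \ref{sec:lower}
contains the whole proof of the lower bound, Section \ref{sec:upper} a
matching protocol, and Section \ref{sec:concl} a remaining question.
The appendices examine the constants of \cite[Theorem 4]{SJST09} and
are not needed for the main result.

\section{Preliminaries}\label{sec:prelim}
\subsection{Model and Notations}
\noindent\emph{\underline{Network model.}} Communication is
synchronous, and the protocol assigns each round to $\Snd$ or to
$\Rcv$. The active player computes a string for each wire and a public
string. These are functions of the player's coins, of the traffic
received so far and, for $\Snd$, of the message. The players' coins are
independent and range over finite sets. A player \emph{posts} when the
public string is not the null string $\bot$.

\noindent\emph{\underline{Adversary model.}} The adversary $\Adv$ is
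computationally unbounded and corrupts at most $t<n$ wires. In each
round it reads the public string and the corrupted wires, and then
decides what those wires deliver. Its view consists of its coins and
all that it reads. Our lower bounds use only \emph{static} adversaries,
which choose their wires at the outset. Our protocols tolerate
\emph{adaptive} ones, which choose as the execution proceeds.

\noindent\emph{\underline{Notations.}} The message space is $\Msg$ and
$N=|\Msg|$. The input of $\Snd$ is $M_S\in\Msg$, and the output of
$\Rcv$ is $M_R\in\Msg$.

\subsection{Definitions}
The \emph{statistical distance} between two distributions is the
largest difference between the probabilities they give to an event.

\begin{definition}
A protocol is an \emph{$(\varepsilon,\delta)$-SMT-PD protocol} if the
following hold for every adversary.
\begin{itemize}
\item \textbf{Privacy:} For each value of the adversary's coins, its
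views under any two messages are within statistical distance
$\varepsilon$.
\item \textbf{Reliability:} $\Pr[M_R\ne M_S]\le\delta$ for every
distribution of $M_S$.
\end{itemize}
\end{definition}

\section{Round Complexity of SMT-PD Protocols}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $n\le 2t$, and let $\Pi$ be an $(\varepsilon,\delta)$-SMT-PD
protocol with any number of rounds.
\begin{itemize}
\item[(a)] If $\Rcv$ never posts after round 1, then
$\varepsilon+\delta\ge 1-1/N$.
\item[(b)] If $\Snd$ never posts, then $2\delta\ge 1-1/N$.
\item[(c)] If in each execution at most one of the players posts, then
$2\varepsilon+4\delta\ge 1-1/N$.
\end{itemize}
\end{theorem}

We may define the players as we like on histories that occur in no
execution. So we take them to be defined on all histories and to obey
the hypothesis on all of them. In case (c) this means that a player who
has received a post does not post.

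Privacy is used only through the following standard fact, which is also
\cite[Lemma 2]{SJST09}.

\begin{lemma}\label{lem:guess}
If $M_S$ is uniform, any guess $G$ computed from the adversary's view
satisfies $\Pr[G\ne M_S]\ge 1-1/N-\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Fix $m_0\in\Msg$. For every $m$, privacy gives
\[
\Pr[G=m\mid M_S=m]\le\Pr[G=m\mid M_S=m_0]+\varepsilon .
\]
Averaging over $m$ gives $\Pr[G=M_S]\le 1/N+\varepsilon$.
\end{IEEEproof}

\subsection{A Ring of Four Players}
Split the wires into sets $W_0$ and $W_1$ of size at most $t$. Take two
copies $\Snd_0,\Snd_1$ of the sender and two copies $\Rcv_0,\Rcv_1$ of
the receiver, and call copies of the same player \emph{twins}. Join
$\Snd_i$ to $\Rcv_j$ by the wires $W_{i\oplus j}$, as in
Fig.~\ref{fig:ring}. Each copy has a full set of $n$ wires and runs
$\Pi$ on them.

\begin{figure}[ht]
\[
\xymatrix@R=0.35in@C=0.9in{
\Snd_0 \ar@{-}[r]^{W_0} \ar@{-}[d]_{W_1} & \Rcv_0 \ar@{-}[d]^{W_1}\\
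\Rcv_1 \ar@{-}[r]_{W_0} & \Snd_1 }
\]
\caption{The ring. When the ends of one edge are the real players, the
adversary supplies the rest of the ring.}\label{fig:ring}
\end{figure}

\emph{Inputs and coins.} The senders have independent uniform messages
$M_0,M_1$ and independent coins. The receivers' coins are independent
of these and of each other, with one exception. If round 1 belongs to
$\Rcv$, we first draw his public string for that round (possibly
$\bot$) from its usual distribution, and then draw the two receivers'
coins independently, conditioned on producing that string. Either way,
each receiver's coins have the distribution prescribed by $\Pi$.

\emph{The public channel.} In each round the two active copies each
\emph{propose} the public string that $\Pi$ prescribes. The
\emph{leader} $L$ is
\begin{itemize}
\item $\Snd_0$ in case (a);
\item $\Rcv_0$ in case (b);
\item in case (c), the first copy to propose a string other than
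$\bot$. A tie goes to index 0, and $L=\Snd_0$ if there is no such copy.
\end{itemize}
If the two proposals agree, both listening copies receive that string.
Otherwise both receive the leader's proposal, and we say that the
leader's twin is \emph{overruled}.

This rule is well defined, because only the leader and its twin can
disagree. In (a) the receivers agree in round 1 and propose $\bot$
later. In (b) the senders always propose $\bot$. In (c) all proposals
are $\bot$ until the leader appears. Its post then reaches both copies
of the other player, who propose $\bot$ from then on.

Let $Z_j$ be the output of $\Rcv_j$ in the ring.

\begin{lemma}\label{lem:ring}
For all $i,j\in\{0,1\}$ there is a static adversary $\Adv_{ij}$ whose
execution with $\Snd$ and $\Rcv$ can be coupled with the ring so that:
\begin{itemize}
\item[(i)] $M_S=M_i$, and $\Adv_{ij}$ learns $L$ and $M_{1-i}$;
\item[(ii)] if $L\in\{\Snd_i,\Rcv_j\}$, then $M_R=Z_j$ and $\Adv_{ij}$
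learns $Z_{1-j}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The real players take the places of $\Snd_i$ and $\Rcv_j$. The
adversary corrupts the wires outside $W_{i\oplus j}$ and simulates
$\Snd_{1-i}$ and $\Rcv_{1-j}$. It connects the sender's end of the
corrupted wires to $\Rcv_{1-j}$ and the receiver's end to $\Snd_{1-i}$,
and it joins the two simulated copies internally. If round 1 belongs to
$\Rcv$, it draws the coins of $\Rcv_{1-j}$ after reading the first
public string, conditioned on that string. The messages and coins of
the four copies are then distributed as in the ring.

The adversary sees every proposal, since those of the real players are
public. It hands the simulated copies the strings that the rule
selects. The real players receive each other's proposals, and these are
the selected strings unless a real player is overruled. So the
execution follows the ring, round by round, until a real player is
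overruled; if this happens the adversary stops sending. No copy is
overruled before the leader is known, which gives (i). If
$L\in\{\Snd_i,\Rcv_j\}$, the leader's twin is a simulated copy and the
execution follows the ring to the end, which gives (ii).
\end{IEEEproof}

\subsection{Impossibility of Two Rounds and of One Invocation when
$n\le 2t$}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
All probabilities refer to the ring. Let $D$ be the event $M_0\ne M_1$,
so that $\Pr[D]=1-1/N$, and let $F_{ij}$ be the event $Z_j\ne M_i$.
Reliability against $\Adv_{ij}$ gives
\begin{equation}\label{eq:rel}
\Pr[L=\Snd_i,\,F_{ij}]+\Pr[L=\Rcv_j,\,F_{ij}]\le\delta .
\end{equation}

Let $\Adv_{i1}$ guess $Z_0$ if $L=\Snd_i$, and $M_{1-i}$ otherwise. The
guess is wrong with probability
$\Pr[L=\Snd_i,\,F_{i0}]+\Pr[L\ne\Snd_i,\,D]$. By Lemma \ref{lem:guess}
this is at least $\Pr[D]-\varepsilon$, so
\begin{equation}\label{eq:snd}
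\Pr[L=\Snd_i,\,D]\le\varepsilon+\Pr[L=\Snd_i,\,F_{i0}].
\end{equation}

Finally, $Z_j$ cannot equal two different messages, so
\begin{equation}\label{eq:rcv}
\Pr[L=\Rcv_j,\,D]\le\sum_{i=0}^{1}\Pr[L=\Rcv_j,\,F_{ij}].
\end{equation}

In case (a) we have $L=\Snd_0$, and \eqref{eq:snd} and \eqref{eq:rel}
give $\Pr[D]\le\varepsilon+\delta$. In case (b) we have $L=\Rcv_0$, and
\eqref{eq:rcv} and \eqref{eq:rel} give $\Pr[D]\le2\delta$. In case (c),
add \eqref{eq:snd} for $i=0,1$ and \eqref{eq:rcv} for $j=0,1$. The left
sides sum to $\Pr[D]$. By the four instances of \eqref{eq:rel}, the
right sides sum to at most $2\varepsilon+4\delta$.
\end{IEEEproof}

Part (a) applies to every protocol with at most two rounds. Indeed, if
round 2 belongs to $\Rcv$, deleting it leaves his output unchanged and
shows the adversary less. This is \cite[Theorem 2]{SJST09}. If the
invoker of the public channel is fixed, then (a) or (b) applies, which
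is \cite[Theorem 3]{SJST09}. Part (c) applies to every protocol with
$r'\le1$, PD-adaptive or not.

\section{A Round Optimal SMT-PD Protocol}\label{sec:upper}
For completeness we prove the matching upper bound. The protocol is
that of \cite[Section IV]{SJST09}, which follows \cite{FW00,GO08}. We
use one inner product in place of its Wegman--Carter hash functions
\cite{WC81}.

\subsection{The Construction}
Let $\F$ be a field of size $q=2^\ell$. The first two rounds form the
\emph{wire test}.
\begin{enumerate}
\item On each wire $i$, $\Snd$ sends an independent uniform pair
$(k_i,p_i)\in\F^d\times\F$. Let $(k_i',p_i')$ be what $\Rcv$ receives,
with missing or malformed traffic read as zero.
\item $\Rcv$ posts a uniform $h\in\F^d$ and all the values
$p_i'+h\cdot k_i'$. Then $\Snd$ \emph{accepts} wire $i$ if its value
equals $p_i+h\cdot k_i$.
\end{enumerate}
The test has two properties.

\emph{Detection.} An uncorrupted wire is always accepted. A wire with
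$k_i'\ne k_i$ is accepted with probability $1/q$, because acceptance
means $h\cdot(k_i'-k_i)=p_i-p_i'$ and $h$ is independent of round 1.

\emph{Shifting.} Let $u$ be the first wire that the adversary never
corrupts; its view determines $u$. To \emph{shift by} $z\in\F^d$ is to
replace $(k_u,p_u)$ by $(k_u+z,\,p_u-h\cdot z)$. This preserves
$p_u+h\cdot k_u$, so it changes neither the adversary's view of the
test nor the set of accepted wires.

The protocol $\Pi_1$, for $\Msg\subseteq\F^d$, adds one round.
\begin{enumerate}
\setcounter{enumi}{2}
\item $\Snd$ posts the set $I$ of accepted wires and
$C=M_S+\sum_{i\in I}k_i$. Then $\Rcv$ outputs $C-\sum_{i\in I}k_i'$, or
a default message if this is not in $\Msg$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For $n>t$, $\Pi_1$ is a $(3,2)$-round $(0,t/q)$-SMT-PD protocol.
\end{theorem}
\begin{IEEEproof}
The output is correct unless one of the at most $t$ wires with
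$k_i'\ne k_i$ is accepted, which has probability at most $t/q$. For
privacy, fix the adversary's coins and a view $v$. Since $u\in I$,
shifting by $m-m'$ is a bijection from the players' coins that produce
$v$ on message $m$ to those that produce $v$ on message $m'$. The coins
are uniform, so $v$ has the same probability under both messages.
\end{IEEEproof}

\begin{corollary}\label{cor:opt}
Let $t<n\le2t$, $\varepsilon\ge0$, $\delta>0$ and
$2\varepsilon+4\delta<1-1/N$. Every $(r,r')$-round
$(\varepsilon,\delta)$-SMT-PD protocol has $r\ge3$ and $r'\ge2$, and
there is one with $(r,r')=(3,2)$.
\end{corollary}
\begin{IEEEproof}
Theorem \ref{thm:main}(a) excludes $r\le2$, and Theorem
\ref{thm:main}(c) excludes $r'\le1$. For existence, apply Theorem
\ref{thm:upper} with $q\ge t/\delta$ and $q^d\ge N$.
\end{IEEEproof}

\subsection{Comparison with the Scheme in \cite{SJST09}}
For $b$-bit messages and $\delta=2^{-\kappa}$, take
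$\ell=\kappa+\lceil\log_2 n\rceil$ and $d=\lceil b/\ell\rceil$. Then
$\Pi_1$ runs in polynomial time, sends $(d+1)\ell$ bits on each wire,
and posts $(2d+n)\ell+n$ bits. Once $b=\Omega(n\ell)$, the cost per
message bit is $O(n)$ on the wires and $O(1)$ on the public channel.
These are the rates of \cite[Theorem 5]{SJST09}, and the range includes
the range $b=\Omega(n^2\kappa^2)$ given there.

\section{Conclusion and Further Research}\label{sec:concl}
For $n\le2t$, one ring of four players shows that SMT-PD with small
errors needs three rounds, and that in some execution both players must
post. The best constants for a single adaptive invocation remain
unknown. For $n=2$, $t=1$, $\varepsilon=0$ and any $r\ge3$, Theorem
\ref{thm:main}(c) and Proposition \ref{prop:counter} place the infimum
of $\delta$ between $\frac14(1-1/N)$ and $\frac{11}{24}$.

\appendices
\section{A Counterexample to the Earlier PD-Adaptive Bound}

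\begin{proposition}\label{prop:counter}
Let $n=2$ and $t=1$. For every $N$ and every $q=2^\ell$ there is a
PD-adaptive $(3,1)$-round $(0,\frac{11}{24}+\frac{2N}{q})$-SMT-PD
protocol with order $\Snd$--$\Rcv$--$\Snd$.
\end{proposition}

For $N\ge37$ and large $q$ this protocol has
$3\varepsilon+2\delta<1-3/N$, contrary to Theorem 4 of \cite{SJST09}
and to Lemma 5 there. In the proof of that lemma the adversary samples
from a set $\Omega_2$ that depends on the traffic it has intercepted,
so two swapped executions need not be equally likely.

The idea is that the silence of $\Rcv$ can tell $\Snd$ which wire is
corrupted while leaving the public channel free for her. Number the
wires $0$ and $1$. Use the wire test with $d=N$ and with coordinates
indexed by $\Msg$, and put $K=k_0+k_1$ and $K'=k_0'+k_1'$.
\begin{enumerate}
\item $\Snd$ draws a pair of \emph{flags} $a_0a_1$ uniformly from
$\{10,00,01\}$ and sends $(k_i,p_i,a_i)$ on wire $i$.\footnote{If coins
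must be fair bits, the flags can be drawn as close to uniformly as
desired. This preserves privacy and changes $\delta$ arbitrarily
little.} Let $a_i'$ be the flag received.
\item If $a_0'=a_1'=1$, then $\Rcv$ does not post. Otherwise he posts
as in the wire test.
\item $\Snd$ acts in one of three ways.
\begin{itemize}
\item[A.] If $\Rcv$ did not post, then the uncorrupted wire is the
unique wire $i$ with $a_i=1$. She posts $i$ and sends $M_S$ on wire $i$
only.
\item[B.] If both wires are accepted, she sends the entry $K[M_S]$ on
both.
\item[C.] If only wire $i$ is accepted, she sends $(M_S,a_{1-i})$ on
wire $i$ only.
\end{itemize}
\end{enumerate}
Every execution contains exactly one post.

In case A, $\Rcv$ outputs the message on wire $i$. Otherwise, if in
round 3 some wire delivers an entry $K'[m]$, he outputs the first such
$m$. Failing that, he reads the traffic on each wire $i$ as a pair
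$(m_i,b_i)\in\Msg\times\{0,1\}$, using a default pair if it is missing
or malformed. He gives wire $i$ the \emph{type} $x_i=10$ if $a_i'=1$,
and $x_i=0b_i$ otherwise. He then uses a final coin to output $m_i$
with probability $T(x_i,x_{1-i})$, where
\[
\begin{array}{c|ccc}
T(x,y) & y=10 & y=00 & y=01\\ \hline
x=10 & - & 3/4 & 5/8\\
x=00 & 1/4 & 1/2 & 5/8\\
x=01 & 3/8 & 3/8 & 1/2
\end{array}
\]
The pair $(10,10)$ cannot occur here, and $T(x,y)+T(y,x)=1$ for all
other pairs.

\begin{IEEEproof}[Proof of Proposition \ref{prop:counter}]
Fix the adversary's coins. Regard $h$ as drawn even when it is not
posted, so that shifting is always defined.

\textbf{Privacy:} In cases A and C the adversary has already spent its
one corruption, and the message travels on the other wire. So the
message enters its view only through $K[M_S]$ in case B. Given messages
$m$ and $m'$, shift by the vector that exchanges the entries $K[m]$ and
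$K[m']$. For each view $v$, this is a probability-preserving bijection
from the coins that produce $v$ on message $m$ to those that produce
$v$ on message $m'$. Hence $\varepsilon=0$.

\textbf{Reliability:} Fix $M_S$. Call an execution \emph{bad} if a wire
with $k_i'\ne k_i$ is accepted, or if in round 3 a wire delivers
$K'[m]$ for some $m\ne M_S$. The first event has probability at most
$1/q$. For $m\ne M_S$, the $q$ shifts supported on coordinate $m$
preserve the adversary's view and all traffic of round 3, while $K'[m]$
runs through $\F$. So $K'[m]$ is delivered on one of the two wires with
probability at most $2/q$. In total, an execution is bad with
probability at most $2N/q$.

Given all coins but the final one, let $w=1$ if the execution is bad,
and otherwise let $w$ be the probability that $M_R=M_S$. It suffices to
show that $w$ has mean at least $13/24$. In case A we have $w=1$. The
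same holds in case B, where $K'=K$ unless the execution is bad. In case
C the uncorrupted wire $u$ carries $M_S$ and has type $x=a_ua_{1-u}$,
so $w\ge T(x,y)$, where $y$ is the type of the corrupted wire.

If the adversary corrupts no wire in round 1, case B always occurs.
Otherwise it picks its wire before seeing any traffic, so $u$ is fixed
and $x=a_ua_{1-u}$ is uniform on $\{10,00,01\}$. Fix $h$ and both pairs
$(k_i,p_i)$, and write $w_x$ for the value of $w$. The last row of the
table gives $w_{01}\ge3/8$. For $x=10$ and $x=00$ the adversary reads
the same traffic in round 1, and therefore delivers the same traffic.
\begin{itemize}
\item If it delivers flag 1, then $x=10$ leads to case A. So $w_{10}=1$
and $w_{00}\ge1/4$.
\item If it delivers flag 0, both values of $x$ lead to the same post,
the same case B or C, and the same view for the adversary. In case C it
thus presents the same type $y\in\{00,01\}$ for both, and
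$T(10,y)+T(00,y)=5/4$.
\end{itemize}
Either way $w_{10}+w_{00}\ge5/4$, and the mean of $w$ is at least
$\frac13(\frac54+\frac38)=\frac{13}{24}$.
\end{IEEEproof}

\section{The Remaining Interaction Orders}\label{app:orders}
Among three-round orders, only $\Snd$--$\Rcv$--$\Snd$ violates the
inequality of \cite[Theorem 4]{SJST09}. After final rounds of $\Rcv$
are deleted, every other order is covered by the following stronger
bound.

\begin{proposition}\label{prop:orders}
Under the hypotheses of Theorem \ref{thm:main}(c), if all rounds of
$\Rcv$ precede all rounds of $\Snd$, then
$\varepsilon+2\delta\ge1-1/N$.
\end{proposition}
\begin{IEEEproof}
Whether $\Rcv$ posts depends only on his coins. Let $Q$ be the set of
coins for which he does not. If $Q$ is empty, then $\Snd$ never posts
and Theorem \ref{thm:main}(b) applies. Otherwise modify the ring as
follows. Give $\Rcv_0$ ordinary coins, give $\Rcv_1$ independent coins
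conditioned on $Q$, and always select the proposals of $\Snd_0$ and
$\Rcv_0$. Put $L=\Snd_0$ if the coins of $\Rcv_0$ lie in $Q$, and
$L=\Rcv_0$ otherwise. Again only the leader's twin can be overruled.
Since $\Rcv_0$ has ordinary coins, the simulation of Lemma
\ref{lem:ring}, with the coins of $\Rcv_1$ drawn from $Q$, proves
\eqref{eq:rel} for $j=0$.

Now let $\Adv_{01}$ simulate $\Rcv_0$ with coins conditioned on $Q$.
Let it guess that copy's output if the real receiver does not post, and
$M_1$ if he does. The first event has probability $\Pr[L=\Snd_0]$, and
conditioned on it the execution is distributed as the ring conditioned
on $L=\Snd_0$. As $D$ is independent of the receivers' coins, the guess
is wrong with probability
$\Pr[L=\Snd_0,\,F_{00}]+\Pr[L\ne\Snd_0,\,D]$. So \eqref{eq:snd} holds
for $i=0$. Adding \eqref{eq:rcv} for $j=0$ and applying \eqref{eq:rel}
twice gives $\Pr[D]\le\varepsilon+2\delta$.
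\end{IEEEproof}

\end{document}
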